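# A Short Proof of Convergence for Incoherent Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Quan and Ji proved that the iterates of their hybrid proximal algorithm for incoherent dictionary learning converge to a critical point. Their argument rests on the Kurdyka–Łojasiewicz inequality for non-smooth semi-algebraic functions and on an abstract convergence theorem for descent methods. We give a short proof that uses neither. Each iteration moves the objective across its own interval of values, and a Jacobian identity shows that the step lengths attached to these disjoint intervals have a finite sum. Beyond calculus and linear algebra, the only results quoted are Sard's theorem and the area formula.

**Keywords:** dictionary learning, sparse coding, sequence convergence, area formula

## 1 Introduction

Sparse coding represents each column of a data matrix $Y\in\mathbb R^{n\times p}$ by a few columns, called *atoms*, of a dictionary $D\in\mathbb R^{n\times m}$. Such representations are easier to recover when the atoms are weakly correlated. Bao, Quan and Ji [4] therefore learn $D$ and the code $C\in\mathbb R^{m\times p}$ from the model

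$$
\min_{C,D}\ \frac12\|Y-DC\|_F^2+\lambda\|C\|_0+\frac\alpha2\|D^\top D-I\|_F^2
\quad\text{s.t.}\quad \|d_j\|_2=1,\ \ \|c_j\|_\infty\le M,\ \ 1\le j\le m. \tag{1}
$$

Here $d_j$ is the $j$-th column of $D$, $c_j$ is the $j$-th row of $C$, and $\|C\|_0$ is the number of nonzero entries of $C$. The parameters satisfy $\lambda,\alpha\ge0$ and $M>0$.

The main theorem of [4] says that the whole sequence produced by their alternating scheme converges to a critical point of (1). This paper gives a simpler proof of that theorem.

### 1.1 Motivation and Main Contributions

**Motivation.** *The need for a proof that displays its hard step.* The decrease of the objective shows at once that the step lengths $s_k$ satisfy $\sum s_k^2<\infty$. The difficulty is to obtain $\sum s_k<\infty$.

In [4], four lemmas verify sufficient decrease, a bound on a limiting subgradient, a continuity condition and semi-algebraicity. The difficulty itself is passed to two external theorems. The first is the Kurdyka–Łojasiewicz (KL) inequality for non-smooth semi-algebraic functions [5], which depends on the structure theory of semi-algebraic or subanalytic sets. The second is the convergence theorem of [2], which uses that inequality to trap the iterates near a cluster point.

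**Main Contributions.** We replace both external theorems by one summability statement about polynomials (Lemma 2), which is proved in full in about a page. Of the proof in [4], we keep the sufficient decrease and a smooth version of the subgradient bound.

The new proof needs no semi-algebraic geometry, desingularizing function, trapping induction, continuity condition or subdifferential calculus. The two results that it quotes hold for all smooth maps, and bounded gradient trajectories of smooth functions can fail to converge [1]. So the difficulty does not lie in these quotations. The algebraic nature of (1) is exploited through a single dimension count.

### 1.2 Related Work

**Convergence of Descent Methods.** The standard argument goes back to Łojasiewicz's gradient inequality [15]. It was adapted to discrete analytic descent in [1] and to non-smooth problems in [2, 7], and it underlies later analyses of block proximal methods such as [3, 18]. Streamlined versions, such as [13, Lemma 3], still take a KL inequality as input. So does the analysis of thresholding in [20], which first identifies the support. A direct analysis of a related dictionary learning method is given in [16]; its conclusions concern accumulation points and successive differences.

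**Proofs of Gradient Inequalities.** Lemma 2 is an integrated form of the KL inequality for polynomials, and its statement follows from known results. The equivalence between such integrability conditions and the KL inequality is studied in [6], and Yomdin's bounds on near-critical values [19] are closely related.

One route to gradient inequalities uses resolution of singularities [11]. The shortest route we know, and the closest to ours, is due to Kurdyka [14] and D'Acunto and Kurdyka [8]. It follows the *talweg*, the set of points where the gradient is smallest, or nearly so, on each level set. One must extract a curve from this set and bound its length. This is done either by quantifier elimination with selection and monotonicity theorems, or by a genericity argument with Bézout's theorem and the Cauchy–Crofton formula.

We borrow the idea of minimizing the gradient on level sets, but construct no curve. Instead we perturb the minimization by a linear term and integrate over all such terms. Linear perturbation is a familiar tool for genericity (see, e.g., [9]), and its combination with the area formula is the device of the Alexandrov–Bakelman–Pucci estimate [12, §9.1]. We are not aware of an earlier use of this device for the present purpose.

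## 2 Incoherent Dictionary Learning Algorithm

From now on $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ is the spectral norm. We write $|E|$ for the Lebesgue measure of a set $E$ and $J\Psi$ for the Jacobian determinant of a map $\Psi$.

### 2.1 Problem Formulation

Split $Z=(C,D)$ into the blocks $(z_1,\dots,z_{2m})=(c_1,\dots,c_m,d_1,\dots,d_m)$. Then (1) is the minimization of

$$
H(Z)=Q(Z)+\sum_{i=1}^{2m}F_i(z_i),\qquad Q(Z)=\frac12\|Y-DC\|^2+\frac\alpha2\|D^\top D-I\|^2 .
$$

For a row, $F_i(c)=\lambda\|c\|_0$ if $\|c\|_\infty\le M$. For an atom, $F_i(d)=0$ if $\|d\|=1$. In all other cases $F_i=+\infty$. Each $F_i$ is lower semi-continuous, $Q$ is a polynomial, and the feasible set $\{H<\infty\}$ is compact.

### 2.2 The Hybrid Alternating Proximal Algorithm

While a block is being updated, $Q(c)$ or $Q(d)$ denotes $Q$ as a function of that block, with all other blocks held at their latest values.

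**Algorithm 1** ([4]). Fix $0<a<b$, $\rho>1$ and a feasible $Z^0$. For $k=1,2,\dots$, compute $Z^k=(C^k,D^k)$ as follows.

(a) *Sparse coding.* For $j=1,\dots,m$, take $\mu_j^k\in[a,b]$ and

$$
c_j^k\in\operatorname*{arg\,min}_{\|c\|_\infty\le M}\ \lambda\|c\|_0+Q(c)+\frac{\mu_j^k}{2}\|c-c_j^{k-1}\|^2. \tag{2}
$$

(b) *Dictionary update.* For $j=1,\dots,m$, take $\lambda_j^k=\max(a,\rho L_j^k)$ and

$$
d_j^k\in\operatorname*{arg\,min}_{\|d\|=1}\ \big\|d-d_j^{k-1}+\nabla Q(d_j^{k-1})/\lambda_j^k\big\|^2. \tag{3}
$$

Here $L_j^k$ is a Lipschitz constant of $d\mapsto\nabla Q(d)$ on the unit sphere. As in [4], the numbers $L_j^k$ are bounded.

Ties in (2) and (3) may be broken arbitrarily. For $M$ as in [4, Proposition 1], problem (2) is solved by hard thresholding followed by clipping to $[-M,M]$. Problem (3) is solved by normalization.

The next proposition is the usual descent estimate (cf. [4, 7]). Put $s_k=\|Z^k-Z^{k-1}\|$. Let $g_i^k$ be the gradient of $Q$ with respect to block $i$, evaluated just before that block is updated in iteration $k$.

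**Proposition 1.** *There are constants $\gamma,\bar\tau>0$ and numbers $\tau_i^k\in(0,\bar\tau]$ such that*

$$
z_i^k\in\operatorname*{arg\,min}_v\ F_i(v)+\langle g_i^k,v-z_i^{k-1}\rangle+\frac{\tau_i^k}{2}\|v-z_i^{k-1}\|^2, \tag{4}
$$

$$
H(Z^k)+\gamma s_k^2\le H(Z^{k-1}). \tag{5}
$$

*Proof.* The atoms have norm one, so $Q(c)$ is a quadratic with Hessian $I$. Hence (2) is (4) with $\tau_j^k=1+\mu_j^k$. Expanding the square shows that (3) is (4) with $\tau_{m+j}^k=\lambda_j^k$.

The function $Q(d)$ is the sum of $\frac\alpha2(\|d\|^2-1)^2$, which vanishes on the unit sphere together with its gradient, and a quadratic with Hessian

$$
A=\|c_j\|^2I+2\alpha\sum_{l\ne j}d_ld_l^\top. \tag{6}
$$

Comparing the gradients at unit vectors $d$ and $-d$ gives $\|A\|_{\rm op}\le L_j^k$.

Thus for both kinds of block, $\tau_i^k$ exceeds the norm of the relevant Hessian by at least $2\gamma:=(1-1/\rho)a$. With $\Delta=z_i^k-z_i^{k-1}$, the change of $Q$ in the update is therefore at most $\langle g_i^k,\Delta\rangle+(\tau_i^k/2-\gamma)\|\Delta\|^2$. Comparing with $v=z_i^{k-1}$ in (4), the change of $F_i$ is at most $-\langle g_i^k,\Delta\rangle-(\tau_i^k/2)\|\Delta\|^2$. Adding these bounds over all blocks gives (5). ∎

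*Remark 1.* In [4] the Lipschitz inequality is requested on all of $\mathbb R^n$. For $\alpha>0$ this is impossible, because the gradient is cubic. We request it only on the sphere, which is a weaker hypothesis. By (6), it holds with $L_j^k=\|c_j\|^2+2\alpha\|D\|_{\rm op}^2$, evaluated at the current point.

The value $\|c_j\|^2+\alpha\|D\|_{\rm op}$ printed in [4] is not always a Lipschitz constant. It becomes one after multiplication by $2\sqrt m$, so our analysis covers it when $\rho>2\sqrt m$. For arbitrary $\rho>1$ it can fail to give convergence. Take $n=1$, $m=4$, $Y=0$, $C^0=0$, $D^0=(1,1,1,1)$, $\alpha=a=1$ and $\rho=2$. Then $C^k=0$, $\nabla Q(d_j)=6d_j$ and $\lambda_j^k=4$, so $D^k=(-1)^kD^0$. The Lipschitz hypothesis, which the proof in [4] also uses, therefore cannot be replaced by the printed value.

## 3 Convergence Analysis of Algorithm 1

**Definition 1.** *A feasible point $Z^*$ is a* Fréchet critical point *of $H$ if*

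$$
\liminf_{Z\to Z^*,\ Z\ne Z^*}\frac{H(Z)-H(Z^*)}{\|Z-Z^*\|}\ge0 .
$$

*Remark 2.* This says that $0$ lies in the Fréchet subdifferential of $H$ at $Z^*$, which is contained in the limiting subdifferential. Such a point is therefore critical in the sense of [4], and the following statement contains [4, Theorem 1].

**Theorem 1.** *Every sequence $Z^k=(C^k,D^k)$ produced by Algorithm 1 satisfies $\sum_k\|Z^k-Z^{k-1}\|<\infty$. In particular it is a Cauchy sequence. Its limit is a Fréchet critical point of $H$.*

*Proof.* The complete proof is in Appendix A.

## 4 Summary and Conclusions

The convergence theorem of Bao, Quan and Ji can be proved without the KL machinery. Sufficient decrease gives iteration $k$ its own interval of objective values, of length $\gamma s_k^2$. One of finitely many polynomials takes all these values at points where its gradient is $O(s_k)$. The area formula shows that the ratios of these two quantities are summable, and hence that $\sum s_k<\infty$. The argument uses the piecewise polynomial form of (1). Like the theorem it proves, it gives no rate of convergence.

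## Appendix A

We use two classical facts.

**Theorem 2.** *(i) (Sard's theorem [17].) If $f:\mathbb R^N\to\mathbb R$ is $C^\infty$, then almost every $t\in\mathbb R$ is a regular value, that is, $\nabla f\neq0$ on $\{f=t\}$.*

*(ii) (Area formula [10, 3.2.3].) If $E\subset\mathbb R^q$ is open and $\Psi:E\to\mathbb R^q$ is $C^1$, then*

$$
\int_E|J\Psi|=\int_{\mathbb R^q}\#\Psi^{-1}(y)\,dy .
$$

The first lemma is a standard consequence of algebraic dependence. The second is the core of the proof.

**Lemma 1.** *Let $E\subset\mathbb R^q$ be open. Let $\Psi:E\to\mathbb R^q$ be a bounded map whose components are rational functions with denominators that do not vanish on $E$. Then $\int_E|J\Psi|<\infty$.*

*Proof.* Fix $i$ and write the $q+1$ functions $x_i,\Psi_1,\dots,\Psi_q$ over a common denominator $r$ that does not vanish on $E$. Let $\delta$ bound the degrees of $r$ and of the numerators. There are $\binom{T+q+1}{q+1}$ monomials of degree at most $T$ in these functions. After multiplication by $r^T$ they lie in the space of polynomials of degree at most $\delta T$, whose dimension is $\binom{\delta T+q}{q}$. For large $T$ they are therefore linearly dependent. So there is a nonzero polynomial $P_i$ with

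$$
P_i(x_i,\Psi(x))=0\quad\text{on }E.
$$

The zero set of a nonzero polynomial is null. Hence, for almost every $y$, none of the univariate polynomials $P_1(\cdot,y),\dots,P_q(\cdot,y)$ is identically zero. Such a $y$ has at most $\prod_i\deg P_i$ preimages. Since $\Psi(E)$ is bounded, the area formula gives the claim. ∎

**Lemma 2.** *Let $f$ be a polynomial on $\mathbb R^N$ and let $B\subset\mathbb R^N$ be bounded. Let $I_k$ be pairwise disjoint open intervals and let $\varepsilon_k>0$. Suppose that each $t\in I_k$ equals $f(y)$ for some $y\in B$ with $\|\nabla f(y)\|\le\varepsilon_k$. Then*

$$
\sum_k\frac{|I_k|}{\varepsilon_k}<\infty .
$$

*Proof.* Choose $R>0$ with $R^2-\|y\|^2\ge1$ on $B$, and put $\kappa=R^2e^{2R}$. Let $W$ be the open unit ball of $\mathbb R^N$ and let $U=\{x:\|x\|<R,\ \nabla f(x)\ne0\}$. For $x\in U$ and $\nu\in\mathbb R$ define

$$
h(x)=\log\frac{\|\nabla f(x)\|}{R^2-\|x\|^2},\qquad \Phi(x,\nu)=\nabla h(x)-\nu\nabla f(x).
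$$

The map $\Phi$ is rational, with the nonvanishing denominator $\|\nabla f(x)\|^2(R^2-\|x\|^2)$. The sets

$$
E_k=\{(x,\nu)\in U\times\mathbb R:\ f(x)\in I_k,\ \ \|\nabla f(x)\|<\kappa\varepsilon_k,\ \ \Phi(x,\nu)\in W\}
$$

are open and pairwise disjoint.

We claim that the image of $E_k$ under the map $(f,\Phi):U\times\mathbb R\to\mathbb R^{N+1}$ contains almost all of $I_k\times W$. By Sard's theorem it suffices to consider pairs $(t,w)\in I_k\times W$ with $t$ a regular value. Let $y\in B$ be the point given by the hypothesis for this $t$.

On the compact set $\{f=t,\ \|x\|\le R\}$, the norm $\|\nabla f\|$ has a positive lower bound. So $h(x)\to+\infty$ as $\|x\|\uparrow R$ along the level set. Hence $h(x)-\langle w,x\rangle$ attains its minimum over $\{f=t,\ \|x\|<R\}$, a set that contains $y$. Let $x$ be a minimizer. The Lagrange multiplier rule gives $\nu$ with $\Phi(x,\nu)=w$, and comparison with $y$ gives

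$$
\|\nabla f(x)\|\le R^2e^{h(x)}\le R^2e^{h(y)+\langle w,x-y\rangle}<\kappa e^{h(y)}\le\kappa\varepsilon_k .
$$

Thus $(x,\nu)$ lies in $E_k$ and is mapped to $(t,w)$. This proves the claim.

A determinant is linear in its first row, so

$$
J(f,\Phi)=\sum_{i=1}^N\frac{\partial f}{\partial x_i}\,J(x_i,\Phi).
$$

The claim, the area formula and this identity give

$$
|I_k|\,|W|\le\int_{E_k}|J(f,\Phi)|\le\kappa\varepsilon_k\sum_{i=1}^N\int_{E_k}|J(x_i,\Phi)| .
$$

Divide by $\varepsilon_k$ and sum over $k$. With $E=\bigcup_kE_k$, we obtain

$$
\sum_k\frac{|I_k|}{\varepsilon_k}\le\frac{\kappa}{|W|}\sum_{i=1}^N\int_E|J(x_i,\Phi)| .
$$

Each rational map $(x_i,\Phi)$ sends $E$ into the bounded set $(-R,R)\times W$. By Lemma 1 the right-hand side is finite. ∎

**Proof of Theorem 1.**

*Step 1: first-order conditions.* Let $e^k$ be the vector with blocks

$$
e_i^k=g_i^k+\tau_i^k(z_i^k-z_i^{k-1}).
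$$

Thus $e_i^k$ is the gradient of the smooth part of (4) at the minimizer $z_i^k$. Each $g_i^k$ is evaluated at a feasible point within distance $s_k$ of $Z^k$, and $\nabla Q$ is Lipschitz on the compact feasible set. So there is a constant $K$ with

$$
\|\nabla Q(Z^k)-e^k\|\le Ks_k\quad\text{for all }k. \tag{7}
$$

Call an entry of $C^k$ *free* if it is not $0$, $M$ or $-M$. A small change of a free entry leaves $F_i$ unchanged, so by (4) the corresponding entry of $e^k$ is zero. For an atom, the Lagrange multiplier rule applied to (4) gives $e_{m+j}^k=\theta_j^kd_j^k$ with $\theta_j^k\in\mathbb R$. These multipliers are bounded, by (7).

*Step 2: finite length.* The *pattern* of $C^k$ records, for each entry, whether it is $0$, $M$, $-M$ or free. There are finitely many patterns. It therefore suffices to show that $\sum s_k<\infty$ over the indices $k$ that have one fixed pattern and satisfy $s_k>0$. For these indices $\|C^k\|_0$ is a constant $\ell$.

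Freeze the non-free entries of $C$ at the values prescribed by the pattern, and consider

$$
f=Q(C,D)+\lambda\ell-\frac12\sum_{j=1}^m\theta_j\big(\|d_j\|^2-1\big)+\gamma u^2 .
$$

This is a polynomial in the free entries of $C$, the entries of $D$, and new variables $\theta\in\mathbb R^m$ and $u\in\mathbb R$. The points $(C^k,D^k,\theta^k,u)$ with $0<u<s_k$ lie in a bounded set independent of $k$. At these points $f=H(Z^k)+\gamma u^2$, which runs through the interval

$$
I_k=\big(H(Z^k),\ H(Z^k)+\gamma s_k^2\big).
$$

By (5), these intervals are pairwise disjoint.

At the same points, Step 1 shows that the derivatives of $f$ in the free entries and in $D$ are the corresponding entries of $\nabla Q(Z^k)-e^k$. The derivatives in $\theta$ vanish, and the derivative in $u$ is $2\gamma u$. By (7), $\|\nabla f\|\le\varepsilon_k:=(K+2\gamma)s_k$. Lemma 2 now gives

$$
\frac{\gamma}{K+2\gamma}\sum s_k=\sum\frac{|I_k|}{\varepsilon_k}<\infty .
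$$

Summing over the patterns, the whole sequence has finite length. It therefore converges to a feasible point $Z^*$.

*Step 3: the limit is critical.* By (4), for every $v$,

$$
F_i(z_i^k)\le F_i(v)+\langle g_i^k,v-z_i^k\rangle+\frac{\bar\tau}2\|v-z_i^{k-1}\|^2 .
$$

Let $k\to\infty$. Since $g_i^k\to\nabla_{z_i}Q(Z^*)$ and $F_i$ is lower semi-continuous,

$$
F_i(z_i^*)\le F_i(v)+\langle\nabla_{z_i}Q(Z^*),v-z_i^*\rangle+\frac{\bar\tau}2\|v-z_i^*\|^2 .
$$

Given $Z$, take $v=z_i$ and sum over $i$. Taylor's formula gives $\langle\nabla Q(Z^*),Z-Z^*\rangle=Q(Z)-Q(Z^*)+O(\|Z-Z^*\|^2)$, and so

$$
H(Z)\ge H(Z^*)-O(\|Z-Z^*\|^2)\qquad\text{as }Z\to Z^* .
$$

Hence $Z^*$ is a Fréchet critical point of $H$. ∎
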